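\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm}
\usepackage[margin=1in]{geometry}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\eps}{\epsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\nmax}{n_{\max}}
\newcommand{\qv}{\langle X\rangle}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Price of Uncertainty about Uncertainty:\\ Sharp Constants for Estimating Mixtures of Unknown Coins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
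In a population of coins with unknown and possibly different biases, at most a $\rho$ fraction have bias $\geq\frac12+\Delta$ and the rest have bias $\leq\frac12-\Delta$. Lee and Valiant showed that estimating the fraction of the first kind to within $\eps$, with probability $1-\delta$, takes $\Theta(\frac{\rho}{\eps^2\Delta^2}\log\frac1\delta)$ adaptively chosen flips. We determine this sample complexity up to a factor $1+o(1)$ whenever $\eps=o(\rho)$, uniformly in $\rho$, $\Delta$ and $\delta$. It is $V(\rho,\Delta)z^2/\eps^2$, where $z$ is the two-sided Gaussian quantile of $\delta$ and $V$ is the value of an optimal stopping game played on a single coin. We evaluate $V$ to second order in $\rho$:
\[
V(\rho,\Delta)=\frac{\rho}{4\Delta^2}\left(\tfrac12+\Delta+2\sqrt{(\tfrac12-\Delta)\rho}+O(\rho\log\tfrac1\rho)\right).
\]
An explicit random walk algorithm attains both terms. The square-root term disappears when the biases are known, so it measures the cost of not knowing them. All lower bounds hold against fully-adaptive algorithms.
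\end{abstract}

\section{Introduction}

We study an estimation problem introduced by Lee and Valiant~\cite{LV}, and replace the unspecified constant factors in their upper and lower bounds by a single matching constant.

A \emph{population} is a probability distribution $\mu$ on the set of biases $\cX=[0,\frac12-\Delta]\cup[\frac12+\Delta,1]$, where $\Delta\in(0,\frac12]$ is known. Coins with bias in the upper interval are \emph{positive} and the others are \emph{negative}. Let $\chi$ be the indicator of the upper interval, and let $\rho(\mu)=\E_\mu\chi$. An algorithm has an unlimited supply of coins whose hidden biases are drawn independently from $\mu$. At each step it flips one coin, old or new, chosen in light of everything seen so far. Its goal is to estimate $\rho(\mu)$.

For $\rho,\delta\in(0,\frac12]$, let $B^*=B^*(\rho,\eps,\Delta,\delta)$ be the least $B$ for which some randomized algorithm, never making more than $B$ flips, estimates $\rho(\mu)$ to within $\pm\eps$ with probability at least $1-\delta$ for every population with $\rho(\mu)\le\rho$. The main result of~\cite{LV} is that $B^*=\Theta(\frac{\rho}{\eps^2\Delta^2}\log\frac1\delta)$ when $\eps/\rho$ is small. To our knowledge this is the best result to date.

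The model comes from crowdsourcing, where a coin is a database record and a flip is a paid opinion on whether the record is faulty. The constant in front of the bound is therefore a price. It also governs a question that bounds up to constant factors cannot answer. Lee and Valiant identify the unknown biases, which they call ``uncertainty about uncertainty,'' as the main algorithmic obstacle, yet their matching lower bound uses coins of known biases $\frac12\pm\Delta$. Does not knowing the biases cost anything? We show that it does, and we compute how much.

\subsection{Our Approaches and Results}

Throughout, we write
\[
p=\tfrac12+\Delta,\qquad q=\tfrac12-\Delta,\qquad d=2\Delta,\qquad \ell=\ln\tfrac1\rho,
\]
and define $z>0$ by $2\Phi(-z)=\delta$, where $\Phi$ is the standard normal distribution function. Thus $z^2\sim2\ln\frac1\delta$ as $\delta\to0$. A heuristic calculation suggests the answer for small $\rho$.

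\begin{example}\label{ex:walk}
Suppose all biases are exactly $p$ or $q$, and flip each coin until its tails outnumber its heads. A negative coin is dropped after $1/d$ flips on average, while a positive coin is never dropped with probability $d/p$. If positive coins are rare, almost all flips go to negative coins. So $B$ flips examine $Bd$ coins and leave a roughly Poisson number of survivors, with mean $\rho Bd^2/p$. Rescaling this count estimates $\rho$ with variance $p\rho/(d^2B)$.
\end{example}

The example leaves three questions open: how to rescale when the survival probability is unknown, what to do when $\rho$ is not small, and whether some other use of adaptivity is better. The following quantity is the key to all three.

\begin{definition}\label{def:V}
Let $\mu$ be a population and $h$ a bounded measurable function with $\E_\mu h=0$. Draw a bias $x$ from $\mu$, and let $H_n$ be the conditional expectation of $h(x)$ given the first $n$ flips of that coin. The \emph{information rate} is
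\[
I(\mu,h)=\sup_\tau\frac{\E_\mu[H_\tau^2]}{\E_\mu[\tau]},
\]
where $\tau\ge1$ ranges over bounded stopping times. Call $(\mu,h)$ a \emph{direction} if moreover $\rho(\mu)\le\rho$ and $\E_\mu[h\chi]=1$. Define $V=V(\rho,\Delta)$ to be the supremum of $1/I(\mu,h)$ over all directions.
\end{definition}

For a direction, the population $(1+th)\mu$ has positive fraction $\rho(\mu)+t$, and $I(\mu,h)$ is the most Fisher information about $t$, per flip, that a single coin can supply.

\begin{theorem}\label{thm:main}
As $\eps/\rho\to0$, uniformly over $\rho,\Delta,\delta\in(0,\frac12]$,
\[
B^*(\rho,\eps,\Delta,\delta)=(1+o(1))\,V(\rho,\Delta)\,\frac{z^2}{\eps^2}.
\]
\end{theorem}

\begin{theorem}\label{thm:V}
For all $\rho,\Delta\in(0,\frac12]$, with an absolute implied constant,
\[
V(\rho,\Delta)=\frac{\rho}{d^2}\Big(p+2\sqrt{q\rho}+O(\rho\ell)\Big).
\]
\end{theorem}

In particular, if $\rho$, $\eps/\rho$ and $\delta$ tend to zero at arbitrary rates, then for every $\Delta$,
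\[
B^*=(1+o(1))\,\frac{1+2\Delta}{4}\cdot\frac{\rho}{\eps^2\Delta^2}\ln\frac1\delta .
\]
We do not have a closed form for $V$ at constant $\rho$. We also do not determine the constant when $\eps$ is comparable to $\rho$.

\subsubsection{Algorithmic Construction}

We give two constructions. For small $\rho$ we use the walk of Example~\ref{ex:walk} with an upper barrier added, and weight each surviving coin according to the time it took to reach that barrier (Algorithm~\ref{alg:walk}). This modifies the Triangular Walk of~\cite{LV} in three ways. It runs on raw flips, since forming majorities of blocks wastes a constant factor. It keeps a coin after a tie, which improves the second-order term. Finally, it releases survivors at a fixed height instead of a fixed time, so that strongly biased coins are cheap.

For general $\rho$ we obtain a single-coin estimator from Definition~\ref{def:V} by convex duality. It has the right product of variance and cost on all populations with a given positive fraction. However, its bias is only a small constant, where we need $o(\eps)$, and the bias may oscillate rapidly as a function of the coin. We therefore perturb each coin by a small random amount, after slightly amplifying the gap to make room. This makes the bias both small and smooth, and such a bias can be estimated separately with a negligible share of the budget.

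\subsubsection{Lower Bounds and Discussion}

The lower bound of~\cite{LV} passes through a decomposition lemma and a three-region analysis of single-coin stopping rules, each of which loses constant factors. We instead assign to every coin the value of an optimal stopping problem. A flip raises the sum of these values by at most $I(\mu,h)$ in expectation, whichever coin is flipped. This reduces fully-adaptive algorithms to a single coin with no loss (Section~\ref{sec:reduction}). The bounds on $V$ then come from explicit potential functions (Sections~\ref{sec:first} and~\ref{sec:second}).

The second term of Theorem~\ref{thm:V} arises because slightly more positive coins, each slightly less biased, produce nearly the same number of survivors. The next theorem confirms that this term is caused by the unknown biases.

\begin{theorem}\label{thm:known}
Define $B^*_{\rm known}$ like $B^*$, but for populations supported on $\{q,p\}$. As $\eps/\rho\to0$, uniformly over $\rho,\Delta,\delta\in(0,\frac12]$,
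\[
B^*_{\rm known}=(1+o(1))\,\frac{\rho}{d^2}\Big(p+O(\rho\ell)\Big)\frac{z^2}{\eps^2}.
\]
\end{theorem}

Uncertainty about uncertainty thus costs a factor $1+\frac2p\sqrt{q\rho}+O(\rho\ell)$ in the limit of small $\eps$.

\medskip\noindent{\bf Non-adaptive bounds:}
For non-adaptive algorithms, Table~1 of~\cite{LV} leaves a gap between a factor $\log\frac1\eps$ in the upper bound and a factor $\log\frac1\rho$ in the lower bound. As a by-product, Appendix~\ref{app:nonadaptive} improves the upper bound to $O(\frac{\rho}{\eps^2\Delta^2}\log\frac1\rho\log\frac1\delta)$.

\subsubsection{Practical Considerations}

The definition of $B^*$ gives the algorithm an upper bound $\rho$ on the answer. This is not needed: Corollary~\ref{cor:unknown} attains the constant $V(\rho(\mu),\Delta)$ from the budget alone. The algorithm for small $\rho$ is explicit. The one for constant $\rho$ rests on a minimax theorem, and we make no claim about its running time.

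\subsection{Related Work}

The closest work is~\cite{LV}, from which we take the model and three ideas. The first is to undo early stopping by counting lattice paths, a technique that goes back to Girshick, Mosteller and Savage~\cite{GMS}. The second is to remove bias by telescoping over doubling sample sizes. This is their Refined Sampling algorithm, an instance of randomized multilevel Monte Carlo~\cite{RG,Giles}. The third is the correspondence between single-coin linear estimators and information per flip, which they prove up to constant factors when the distributions of positive and negative biases are known.

Chandrasekaran and Karp~\cite{CK} showed that the dropping rule of Example~\ref{ex:walk} is exactly optimal for \emph{finding} one positive coin when the biases are known; see also~\cite{JHR}. Gu, Li and Xu~\cite{GLX} obtained sharp constants for \emph{exactly} counting the ones in a finite string under known noise. Other functionals of a population of coins or arms are studied in~\cite{BVJ,WBHJT,Zhang}, with bounds that are at best tight up to constant factors.

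Definition~\ref{def:V} combines Stein's hardest one-dimensional subproblem~\cite{Stein} with a ratio of Gittins index type~\cite{Gittins}. Summing single-coin values is the Lagrangian argument familiar from bandit theory~\cite{Whittle}. Duality between two-point lower bounds and linear estimators, for non-adaptive samples, is developed in~\cite{DL,JN,PW}.

\section{The Two-Barrier Walk Algorithm}\label{sec:walk}

We first fix notation. We write $\E_x$ for expectation over the flips of a coin of bias $x$, and $\E_\mu$ when $x$ is also drawn from $\mu$. Let $\cF_n$ be generated by the first $n$ flips, let $S_n$ be the number of heads minus the number of tails among them, and let $\Maj_n=\mathbf 1\{S_n>0\}$. The Chernoff bound gives
\begin{equation}\label{eq:maj}
\Pr_x(\Maj_n\ne\chi(x))\le(1-d^2)^{n/2}\le e^{-nd^2/2}\qquad(x\in\cX).
\end{equation}
We use the standard Gaussian tail facts
\begin{equation}\label{eq:gauss}
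z^2\ge0.45,\qquad \Omega(e^{-z^2/2}/z)\le\delta\le e^{-z^2/2},\qquad 2\Phi(-z\sqrt{1+t})\le e^{-tz^2/2}\delta\quad(t\ge0).
\end{equation}
Implied constants are absolute unless they carry a subscript.

A \emph{routine} $(Y,N)$ is a randomized single-coin algorithm that makes a bounded number $N\ge0$ of flips and returns a bounded real number $Y$. To \emph{thin} it by $\pi\in(0,1]$ is to run it with probability $\pi$ and return $Y/\pi$, and otherwise to return $0$ without flipping. Thinning preserves $\E Y$, multiplies $\E N$ by $\pi$, and divides $\E Y^2$ by $\pi$.

\begin{algorithm}[ht]
\caption{Two-barrier walk}\label{alg:walk}
\smallskip
{\bf Given:} a coin, and an integer height $k$
\begin{enumerate}\setlength{\itemsep}{0em}
\item Flip until $S_t=-1$, or $S_t=k$, or $t=n:=\lceil 2k/d\rceil$.
\item If $S_t\ne k$, {\bf return} $0$.
\item Otherwise {\bf return} $w(t)$, where $1/w(t)$ is the fraction of paths that avoid $-1$, among all $\pm1$ paths from $0$ that first reach $k$ at step $t$.
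\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:walk}
Suppose $a:=dk\ge20\ell$, and let $T$ be the first time the unstopped walk reaches $k$. Algorithm~\ref{alg:walk} satisfies $0\le Y\le4/d$ and $\E_xY=\Pr_x(T\le n)$, and this probability is within $e^{-a/4}$ of $\chi(x)$ for $x\in\cX$. If $\rho(\mu)\le\rho$, then
\[
\E_\mu Y^2\le\frac\rho d\Big(p+\frac qa+\frac{20q}{a^2}+4\rho\Big),\qquad \E_\mu N\le\frac{p+\rho(a+2)}{pd}.
\]
\end{lemma}

\begin{proof}
There are $F(k,t)=\frac kt\binom{t}{(t+k)/2}$ paths with $T=t$. If such a path visits $-1$, reflect about $-1$ the part before its first visit. This injects these paths into the paths from $-2$ that first reach $k$ at step $t$. Hence
\[
1-\frac1{w(t)}\le\frac{F(k+2,t)}{F(k,t)}=\frac{(k+2)(t-k)}{k(t+k+2)}.
\]
For $t\le n\le3k/d$ we have $t/k^2\le3/a<\frac12$, and rearranging gives
\[
w(t)\le1+\frac{t-k}{2k}\cdot\frac1{1-\frac{t}{k(k+2)}}\le\bar w(t):=1+\frac{t-k}{2k}\Big(1+\frac t{k^2}+\frac{18}{a^2}\Big).
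\]
The middle expression is at most $4/d$. Given $T=t$, all such paths are equally likely, whatever the bias. So $\E_xY=\Pr_x(T\le n)$ and $\E_xY^2=\E_x[w(T);T\le n]$.

\emph{Negative coins.} Here $\Pr_x(T<\infty)\le(q/p)^k\le e^{-2a}\le\rho^2$, so $\E_xY^2\le4\rho^2/d$. The expected time to reach $-1$ is at most $1/d$.

\emph{Positive coins.} Hoeffding's inequality gives $\Pr_x(T>n)\le\Pr_x(S_n<dn/2)\le e^{-nd^2/8}\le e^{-a/4}$. The function $\bar w$ is increasing for $t\ge k$, and $T$ is stochastically decreasing in $x$, so $\E_xY^2\le\E_p\bar w(T)$. By Wald's identities, $\E_pT=k/d$ and $\Var_pT=4pqk/d^3$. Substituting,
\[
\E_p\bar w(T)=1+\frac qd\Big(1+\frac1a+\frac{2p+18}{a^2}\Big)\le\frac1d\Big(p+\frac qa+\frac{20q}{a^2}\Big).
\]
By the gambler's ruin formula, the walk reaches $k$ before $-1$ with probability at most $\frac{2x-1}{x(1-e^{-2a})}$. Wald's identity then bounds $\E_xN$ by $\frac{k+1}{x(1-e^{-2a})}\le\frac{a+2}{pd}$. Averaging over $\mu$ completes the proof.
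\end{proof}

The two bounds balance at $k=\lceil(\sqrt{q/\rho}+20\ell)/d\rceil$. We call this choice the \emph{tuned walk}. It satisfies
\begin{equation}\label{eq:tuned}
\E_\mu Y^2\le\frac\rho d\big(p+\sqrt{q\rho}+O(\rho)\big),\qquad \E_\mu N\le\frac{p+\sqrt{q\rho}+O(\rho\ell)}{pd},\qquad n=O\Big(\frac1{d^2\sqrt\rho}\Big).
\end{equation}

\subsection{Correcting the Bias}

The bias of the walk is polynomially small in $\rho$, but $\eps$ may be smaller still. We remove the bias with a rescaled form of Refined Sampling~\cite{LV}.

\begin{definition}
A function $b$ on $\cX$ is \emph{$(m,\beta)$-correctable} if $b(x)=\sum_{j\ge0}\E_xD_j$, where $D_j$ is a function of the first $2^jm$ flips and $\E_xD_j^2\le\beta^24^{-j}$ for all $x\in\cX$.
\end{definition}

\begin{lemma}\label{lem:correct}
If $b$ is $(m,\beta)$-correctable, then a non-adaptive algorithm with budget $O(m(1+\beta^2/\eps^2)\log\frac1\delta)$ estimates $\E_\mu b$ to within $\eps$ with probability $1-\delta$, for every population $\mu$.
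\end{lemma}

\begin{proof}
On a fresh coin, choose $j$ with probability $\pi_j\propto2^{-3j/2}$ and return $D_j/\pi_j$. This has mean $\E_\mu b$, second moment $O(\beta^2)$ and expected cost $O(m)$. The average over a batch of $O(1+\beta^2/\eps^2)$ coins is $\eps$-accurate with probability $0.9$. If the chosen levels would cost more than ten times the expectation, which has probability at most $0.1$, skip the batch and record $0$. Return the median of $O(\log\frac1\delta)$ batches.
\end{proof}

\begin{lemma}\label{lem:examples}
\begin{enumerate}\setlength{\itemsep}{0em}
\item[(a)] Let $Z\in\{0,1\}$ be a function of $n$ flips, where $nd^2\ge2a\ge4$ and $\Pr_x(Z\ne\chi(x))\le e^{-a/4}$ on $\cX$. Then $\chi(x)-\E_xZ$ is $(n,\sqrt2e^{-a/8})$-correctable.
\item[(b)] If $m$ is a positive integer and $b\in C^2[0,1]$ has $|b|\le\beta$ and $|b''|\le\beta m$, then $b$ is $(m,O(\beta))$-correctable.
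\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $D_0=\Maj_n-Z$ and $D_j=\Maj_{2^jn}-\Maj_{2^{j-1}n}$. By~\eqref{eq:maj}, $\E_xD_0^2\le2e^{-a/4}$, and $\E_xD_j^2\le2e^{-2^{j-1}a}\le2e^{-a/4}4^{-j}$ for $j\ge1$.

(b) Let $D_0$ be $b$ evaluated at the fraction of heads in $m$ flips. For $j\ge1$, let $u_1,u_2$ be the fractions of heads in the two halves of $2^jm$ flips, and put $D_j=b(\frac{u_1+u_2}2)-\frac{b(u_1)+b(u_2)}2$. Then $|D_j|\le\beta m(u_1-u_2)^2/8$, and $\E_x(u_1-u_2)^4=O((2^jm)^{-2})$. The means telescope, and their sum is $b(x)$ by the law of large numbers.
\end{proof}

By part (a) with $Z=\mathbf 1\{T\le n\}$, the bias of the tuned walk is $(n,\beta)$-correctable with
\begin{equation}\label{eq:tunedbias}
n\beta^2\le2n\rho^5=O(\rho^4/d^2).
\end{equation}

\subsection{Running a Routine on a Fixed Budget}

The inequality $\E_\mu Y^2+v\E_\mu N\le2v$ implies that the product of variance and cost is at most $v$. The next lemma turns such a guarantee into a sample complexity bound with the Gaussian constant. Its proof uses standard concentration inequalities and is in Appendix~\ref{app:rest}.

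\begin{lemma}\label{lem:budget}
Fix $\eta\in(0,\frac1{10}]$ and $A\ge1$. Let $v\ge\rho^2$ and $r\in\mathbb R$. Let $(Y,N)$ be a routine with $|Y|\le Av/\rho$ and $N\le Av/\rho^2$, such that $b(x)=\chi(x)-r-\E_xY$ is $(m,\beta)$-correctable with $m\le Av/\rho^2$ and $m\beta^2\le\eta^4v$. If $\eps/\rho$ is small enough in terms of $\eta$ and $A$, then there is an algorithm with budget $(1+O(\eta))vz^2/\eps^2$ that estimates $\rho(\mu)$ to within $\eps$, with failure probability at most $(1-\frac\eta{20})\delta$, for every $\mu$ satisfying
\begin{equation}\label{eq:tradeoff}
\E_\mu Y^2+v\,\E_\mu N\le2(1+10\eta)v.
\end{equation}
\end{lemma}

\section{Characterizing Single-Coin Algorithms}\label{sec:duality}

In this section we relate $V$ to the best product of variance and cost that routines can achieve. For $M\ge1$, define $V_M$ like $V$, but using only directions with $|h|\le M/\rho$. Lemma~\ref{lem:first} below, whose proof is self-contained, shows that
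\begin{equation}\label{eq:Vlower}
V\ge V_M\ge V_1\ge\frac{p\rho(1-\rho)}{d^2}\ge\max\Big\{\frac\rho{4d^2},\ \rho(1-\rho)\Big\}.
\end{equation}
We begin with the easy direction: routines give upper bounds on $V$.

\begin{lemma}\label{lem:CS}
Let $(Y_j,N_j)$ be routines such that $\sum_j\E_xY_j$ converges to $\chi(x)$ uniformly on $\cX$. Then
\[
\sqrt V\le\sup_{\rho(\mu)\le\rho}\ \sum_j\sqrt{\E_\mu N_j\cdot\Var_\mu Y_j}.
\]
\end{lemma}

\begin{proof}
Let $(\mu,h)$ be a direction. As $H_0=0$, the inequality $\E_\mu H_\tau^2\le I(\mu,h)\E_\mu\tau$ extends to randomized bounded stopping times $\tau\ge0$. By Cauchy--Schwarz,
\[
1=\E_\mu[h\chi]=\sum_j\mathrm{Cov}_\mu(H_{N_j},Y_j)\le\sqrt{I(\mu,h)}\sum_j\sqrt{\E_\mu N_j\cdot\Var_\mu Y_j}.\qedhere
\]
\end{proof}

Apply this to the tuned walk together with the terms $D_j$ that correct its bias. By~\eqref{eq:tunedbias}, those terms contribute $O(\beta\sqrt n)=O(\rho^2/d)$. With~\eqref{eq:tuned}, we obtain the upper half of Theorem~\ref{thm:V}:
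\begin{equation}\label{eq:Vupper}
V\le\frac\rho{d^2}\big(p+2\sqrt{q\rho}+O(\rho\ell)\big).
\end{equation}
Applying it instead to $Y_0=\Maj_1$ and $Y_j=\Maj_{2^j}-\Maj_{2^{j-1}}$, and using~\eqref{eq:maj}, gives
\begin{equation}\label{eq:Vclean}
\sqrt V\le\sqrt{\rho(1-\rho)+q}+\sum_{j\ge1}2^{(j+1)/2}(1-d^2)^{2^{j-3}}.
\end{equation}
The series in~\eqref{eq:Vclean} tends to $0$ as $q\to0$.

For the converse we use a minimax theorem.

\begin{fact}[\cite{Fan}]\label{fact:minimax}
Let $\mathcal A$ be a convex set and $\mathcal D$ a compact convex subset of a Hausdorff topological vector space. If $F:\mathcal A\times\mathcal D\to\mathbb R$ is affine in each argument and continuous in the second, then $\inf_{\mathcal A}\max_{\mathcal D}F=\max_{\mathcal D}\inf_{\mathcal A}F$.
\end{fact}

\begin{lemma}\label{lem:dual}
Let $0<r\le\rho$, $M\ge1$, $\eta\in(0,\frac1{10}]$ and $v=V_M$. There is a routine with $|Y|\le K:=\frac{Mv}{2\rho}$ and $N\le\nmax:=\lceil\frac{M^2v}{\eta\rho^2}\rceil$ such that $|\chi(x)-r-\E_xY|\le\frac2{Mr}$ on $\cX$, and
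\[
\E_\mu Y^2+v\E_\mu N\le2(1+3\eta)v\qquad\text{whenever }\rho(\mu)=r.
\]
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the set of finite mixtures of deterministic routines with $|Y|\le K$ and $N\le\nmax$. Let $\mathcal D$ be the set of pairs $(\mu,\nu)$, where $\mu$ is a population with $\rho(\mu)=r$ and $\nu$ is a signed measure with $-K\mu\le\nu\le K\mu$. Since $\chi$ is continuous on $\cX$, the set $\mathcal D$ is convex and weak-$*$ compact. Define
\[
F=\E_\mu[Y^2+vN]+2\int(\chi(x)-r-\E_xY)\,\nu(\mathrm{d}x).
\]
The moments of a routine are polynomials in $x$, so Fact~\ref{fact:minimax} applies.

Fix $(\mu,\nu)\in\mathcal D$. Write $\nu=g\mu$ with $|g|\le K$, and put $c=\E_\mu[g(\chi-r)]$ and $c_0=v/(1-2\eta)$. We exhibit a routine with $F\le2c_0$. If $c\le c_0$, take $Y=N=0$.

Otherwise, let $h=(g-\E_\mu g)/c$. Then $(\mu,h)$ is a direction with $|h|\le M/\rho$, so $I(\mu,h)\ge1/v$. Choose $\tau\ge1$ with $\E_\mu H_\tau^2\ge(1-\eta)\E_\mu\tau/v$, and let $N=\min(\tau,\nmax)$. By Markov's inequality,
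\[
\E_\mu H_N^2\ge\E_\mu H_\tau^2-\frac{M^2}{\rho^2}\cdot\frac{\E_\mu\tau}{\nmax}\ge\frac{\E_\mu N}{c_0}.
\]
Let $Y=\E_\mu[g\mid\cF_N]$, so that $|Y|\le K$ and $\E_\mu[gY]=\E_\mu Y^2\ge c^2\E_\mu H_N^2$. Since $c^2/c_0\ge v$ and $N\ge1$,
\[
F=2c+v\E_\mu N-\E_\mu Y^2\le2c-\Big(\frac{c^2}{c_0}-v\Big)\E_\mu N\le2c-\frac{c^2}{c_0}+v\le2c_0.
\]

As $c_0<(1+3\eta)v$, Fact~\ref{fact:minimax} yields one routine with $F\le2(1+3\eta)v$ on all of $\mathcal D$. Maximizing over $\nu$ shows that, whenever $\rho(\mu)=r$,
\[
\E_\mu[Y^2+vN]+2K\int|\chi(x)-r-\E_xY|\,\mu(\mathrm{d}x)\le2(1+3\eta)v.
\]
Every $x\in\cX$ has mass at least $r$ under some such $\mu$. So its bias is at most $\frac{2.6v}{2Kr}\le\frac2{Mr}$.
\end{proof}

A small bias need not be correctable, so we smooth it.

\begin{lemma}\label{lem:smooth}
In the setting of Lemma~\ref{lem:dual}, suppose $q>0$ and let $t=\eta dpq$. There is a routine with $|Y|\le K$ and $N\le3\nmax$ such that
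\[
\E_\mu Y^2+v\E_\mu N\le2(1+6\eta)v\qquad\text{whenever }\rho(\mu)=r,
\]
and such that $\chi(x)-r-\E_xY$ agrees on $\cX$ with a function $b\in C^2[0,1]$ satisfying $|b^{(i)}|=O(\frac1{Mrt^i})$ for $i=0,1,2$.
\end{lemma}

\begin{proof}
Fix a smooth probability density $\psi$ on $\mathbb R$ supported in $[0,1]$. Given a coin of bias $x$, draw $u\sim\psi$ once, and run the routine of Lemma~\ref{lem:dual} on simulated flips. With probability $t$, a simulated flip is an internally generated bit of mean $u$. Otherwise it is the majority of three real flips with probability $\eta$, and a single real flip with probability $1-\eta$. The simulated coin has bias
\[
y=(1-t)\phi(x)+tu,\qquad\text{where }\phi(x)=(1-\eta)x+\eta(3x^2-2x^3).
\]
The function $\phi$ is increasing, with $\phi(p)=p+t$ and $\phi(q)=q-t$, and $|y-\phi(x)|\le t$. Hence $x\in\cX$ implies $y\in\cX$ and $\chi(y)=\chi(x)$. The simulated coins therefore form a population with the same positive fraction, to which Lemma~\ref{lem:dual} applies. A simulated flip costs at most $3$ real flips, and at most $1+2\eta$ in expectation given the past. This proves the bounds on $Y$ and $N$.

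Let $b_0$ be the bias function of the original routine on $\cX$, extended by zero to $\mathbb R$. The new bias agrees on $\cX$ with
\[
b(x)=\frac1t\int b_0(y)\,\psi\Big(\frac{y-(1-t)\phi(x)}t\Big)\mathrm{d}y.
\]
Differentiating under the integral and using $|b_0|\le\frac2{Mr}$ gives the derivative bounds.
\end{proof}

\section{The Main Algorithm}\label{sec:main}

Algorithm~\ref{alg:main} chooses between the two constructions. It uses three constants $\rho_0,q_0,M$, selected in that order as functions of a slack parameter $\eta$.

\begin{algorithm}[ht]
\caption{Main algorithm}\label{alg:main}
\smallskip
{\bf Given:} $\rho,\eps,\Delta,\delta$ and a slack parameter $\eta$
\begin{enumerate}\setlength{\itemsep}{0em}
\item If $\rho\le\rho_0$, apply Lemma~\ref{lem:budget} to the tuned walk thinned by $d$, and {\bf return} the result.
\item If $q<q_0$, replace $\Delta$ by $\frac12-q_0$.
\item Use majority votes to compute an estimate $\hat r$ of $\rho(\mu)$ with error $\frac\eta2$ and failure probability $\frac{\eta\delta}{20}$. Let $r$ be the point of $[\rho_0,\rho]$ nearest to $\hat r+\frac\eta2$.
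\item Apply Lemma~\ref{lem:budget}, on fresh coins, to the routine of Lemma~\ref{lem:smooth}, and {\bf return} the result.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:upper}
For every $\eta\in(0,\frac1{10}]$ there is $M=M(\eta)$ such that $B^*\le(1+O(\eta))V_Mz^2/\eps^2$ whenever $\eps/\rho$ is small enough in terms of $\eta$ alone.
\end{proposition}

\begin{proof}
\emph{Step 1.} Take $v=p\rho/d^2$ and $r=0$. By~\eqref{eq:tuned}, the thinned walk has $\E_\mu Y^2\le(1+O(\sqrt\rho))v$ and $\E_\mu N\le1+O(\sqrt\rho)$. It also has $|Y|\le8v/\rho$ and $N\le n=O(v/\rho^2)$, and $n\beta^2=O(\rho^3v)$ by~\eqref{eq:tunedbias}. So Lemma~\ref{lem:budget} applies once $\rho_0\le\eta$ is small enough. By~\eqref{eq:Vlower}, $v\le(1+2\eta)V_1$.

\emph{Step 2.} Now $\rho>\rho_0$. Decreasing $\Delta$ only enlarges the class of populations. By~\eqref{eq:Vclean} we may choose $q_0>0$ so that $V(\rho,\frac12-q_0)\le(1+\eta)\rho(1-\rho)$ for all $\rho\in[\rho_0,\frac12]$. By~\eqref{eq:Vlower}, the replacement then increases $V_M$ by a factor of at most $1+\eta$. We may therefore assume $q\ge q_0$. Put $v=V_M\ge\rho/(4d^2)$.

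\emph{Step 3.} By~\eqref{eq:maj} and Hoeffding's inequality, this step needs $O_\eta(z^2/d^2)=o(vz^2/\eps^2)$ flips. If it succeeds, then $\rho(\mu)\le r\le\rho(\mu)+\eta$. Let $\theta=\frac{1-r}{1-\rho(\mu)}\in[1-2\eta,1]$. Mixing $\mu$, with weight $\theta$, and a coin of bias $1$ gives a population with positive fraction exactly $r$. Lemma~\ref{lem:smooth} for this mixture yields
\[
\E_\mu[Y^2+vN]\le2(1+6\eta)v/\theta\le2(1+10\eta)v,
\]
which is~\eqref{eq:tradeoff}.

\emph{Step 4.} By Lemma~\ref{lem:examples}(b), the bias is $(m,\beta)$-correctable with $m=\lceil t^{-2}\rceil=O_\eta(d^{-2})$ and $\beta=O(\frac1{M\rho_0})$. Since $v\ge\rho_0/(4d^2)$, a large enough $M(\eta)$ gives $m\beta^2\le\eta^4v$. The remaining bounds on $|Y|$, $N$ and $m$ in Lemma~\ref{lem:budget} hold with $A=O_\eta(1)$. The failure probabilities of Steps 3 and 4 sum to at most $\delta$.
\end{proof}

\section{Fully-Adaptive Lower Bounds}\label{sec:lower}

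\subsection{A Lossless Reduction to a Single Coin}\label{sec:reduction}

The next lemma says that $B$ adaptive flips distinguish nearby populations essentially no better than one Gaussian observation with Fisher information $I(\mu,h)B$.

\begin{lemma}\label{lem:overlap}
Suppose $\E_\mu h=0$, $|h|\le\gamma\le\frac12$ and $I(\mu,h)B\le u$. Let $P^\pm$ be the laws of the transcript of a fully-adaptive algorithm with budget $B$ on the populations $(1\pm h)\mu$, and let $\Lambda=\inf_E[P^+(E)+P^-(E^c)]$. Then:
\begin{enumerate}\setlength{\itemsep}{0em}
\item[(a)] $\Lambda\ge\exp(-\sqrt u-(\frac12+\gamma)u)$;
\item[(b)] for fixed $u>0$, $\Lambda\ge2\Phi(-\sqrt u)-o(1)$ as $\gamma\to0$, uniformly in everything else.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $I=I(\mu,h)$. We may assume that exactly $B$ flips are made, and that the transcript includes the internal randomness. All expectations are under $\mu$. Given the transcript so far, the biases of the coins are independent, and the posterior of each depends only on its own flips. Let $H^{(i)}$ be the current posterior mean of $h$ for coin $i$, which is $0$ for untouched coins. Let $X_n=\sum_iH^{(i)}$ and $Q_n=\sum_i(H^{(i)})^2$, evaluated after $n$ steps.

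The density of $P^\pm$ with respect to the law under $\mu$ is $\prod_i(1\pm H^{(i)})$. Since $\ln(1+y)\ge y-(\frac12+\gamma)y^2$ for $|y|\le\gamma$,
\begin{equation}\label{eq:overlap}
\Lambda=\E\min_\pm\prod_i(1\pm H^{(i)})\ge\E\exp\big(-|X_B|-(\tfrac12+\gamma)Q_B\big).
\end{equation}
The process $X_n$ is a martingale with increments bounded by $2\gamma$. Let $\qv_n$ be its predictable quadratic variation. Each step changes only one coin, so $Q_n-\qv_n$ is also a martingale.

For a finite history $\omega$ of one coin, define
\[
U(\omega)=\sup_\tau\E\big[H^2_{|\omega|+\tau}-I\tau\mid\omega\big],
\]
where $\tau\ge0$ ranges over bounded stopping times. Then $H_{|\omega|}^2\le U(\omega)\le\gamma^2$, and $U$ vanishes on the empty history by the definition of $I$. Flipping once and then continuing near-optimally is one of the available strategies, so a flip raises $U$ by at most $I$ in conditional expectation. Let $U_i$ be the final value of $U$ for coin $i$. Then
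\[
\E X_B^2=\E\qv_B=\E Q_B\le\E\sum_iU_i\le IB\le u.
\]
Part (a) follows from~\eqref{eq:overlap} and Jensen's inequality.

For (b), fix $u'>u$. A flip multiplies $\prod_i(1+U_i/\gamma)$ by at most $1+I/\gamma$ in conditional expectation, so the final product has mean at most $e^{u/\gamma}$. It is also at least $\exp(\frac{Q_B}{\gamma(1+\gamma)})$. Hence
\[
\Pr\big(Q_B>(1+\gamma)(u+\sqrt\gamma)\big)\le e^{-1/\sqrt\gamma}.
\]
Moreover $|Q_n-Q_{n-1}|\le2\gamma|X_n-X_{n-1}|$, so $\E(Q_B-\qv_B)^2\le4\gamma^2u$. Let $\sigma=\max\{n\le B:\qv_n\le u'\}$, which is a stopping time because $\qv$ is predictable. We have shown that $\sigma=B$ with probability $1-o(1)$. With~\eqref{eq:overlap}, this gives
\[
\Lambda\ge\E\,e^{-|X_\sigma|-\qv_\sigma/2}-o(1).
\]

Now pad the martingale to a fixed variance: put $\tilde X=X_\sigma+\sqrt{u'-\qv_\sigma}\,\Gamma$, with $\Gamma$ an independent standard normal. A martingale increment $D$ with $|D|\le2\gamma$ and conditional variance $\varsigma$ satisfies $\E[e^{\mathrm i\xi D+\xi^2\varsigma/2}\mid\text{past}]=1+O_\xi(\gamma\varsigma)$, by Taylor expansion. Summing over the steps up to $\sigma$,
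\[
\E\,e^{\mathrm i\xi\tilde X}=e^{-\xi^2u'/2}\,\E\,e^{\mathrm i\xi X_\sigma+\xi^2\qv_\sigma/2}=e^{-\xi^2u'/2}+O_{\xi,u'}(\gamma).
\]
So $\tilde X$ converges in law to $N(0,u')$. Averaging over $\Gamma$ turns $e^{\pm\tilde X-u'/2}$ into $e^{\pm X_\sigma-\qv_\sigma/2}$, and a minimum of averages is at least the average of the minimum. Therefore
\[
\E\,e^{-|X_\sigma|-\qv_\sigma/2}\ge\E\,e^{-|\tilde X|-u'/2}\longrightarrow2\Phi(-\sqrt{u'}).
\]
Letting $u'$ decrease to $u$ proves (b).
\end{proof}

We also need the information rate to be stable under reweighting.

\begin{lemma}\label{lem:stable}
If $f\ge c>0$ is a probability density with respect to $\mu$, then $I(f\mu,h/f)\le I(\mu,h)/c^2$.
\end{lemma}

\begin{proof}
Let $f_n=\E_\mu[f\mid\cF_n]\ge c$. Under $f\mu$, the flips up to $\tau$ have density $f_\tau$, and the posterior mean of $h/f$ is $H_\tau/f_\tau$. The ratio in Definition~\ref{def:V} thus becomes $\E_\mu[H_\tau^2/f_\tau]/\E_\mu[f_\tau\tau]$.
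\end{proof}

Two populations would give only the one-sided Gaussian quantile. To get the two-sided one, we use a long chain of populations.

\begin{proposition}\label{prop:lower}
Fix $M\ge1$, and let $(\mu,h)$ be a direction with $|h|\le M/\rho$. Suppose an algorithm with budget $B$ is $\eps$-accurate with probability $1-\delta$ on $\mu_t=(1+th)\mu$ for all $t\in[-\rho/M,0]$. Then
\[
B\ge(1-o(1))\frac{z^2}{\eps^2I(\mu,h)}
\]
as $\eps/\rho\to0$, uniformly in everything but $M$. In particular, $B^*\ge(1-o(1))V_Mz^2/\eps^2$.
\end{proposition}

\begin{proof}
Suppose instead that, for some $\eta>0$, we have $\eps^2I(\mu,h)B\le(1-\eta)z^2$ along a sequence of instances with $\eps/\rho\to0$. Pass to a subsequence on which $z\to z_\infty\in(0,\infty]$. Take $\eps'>\eps$ with $\eps'/\eps\to1$, fix an integer $k\ge1$, and consider the populations $\mu_{-2j\eps'}$ for $j=0,\dots,k$. Their positive fractions are $2\eps'$ apart.

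Two consecutive populations have the form $(1\pm h_t)\mu_t$, where $t$ is their midpoint and $h_t=\eps'h/(1+th)$. Here $\sup|h_t|\to0$, and Lemma~\ref{lem:stable} gives $I(\mu_t,h_t)B\le(1-\frac\eta2)z^2$ eventually. Apply Lemma~\ref{lem:overlap} to each such pair, with $E$ the event that the output is at most $\rho(\mu_t)$. Then $E$ is a failure for the upper population and $E^c$ is a failure for the lower one. The two failure events charged to any one population are disjoint. Summing over the pairs gives $(k+1)\delta\ge k\min\Lambda$.

If $z_\infty=\infty$, take $k=1$. Part (a) gives $2\delta\ge\exp(-(1-\frac\eta2+o(1))z^2/2)$, contradicting~\eqref{eq:gauss}. If $z_\infty<\infty$, part (b) with $u=(1-\frac\eta4)z_\infty^2$ gives $(k+1)\Phi(-z_\infty)\ge k\,\Phi(-\sqrt u)$, which is false for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\eta$, and let $M=M(\eta)$ be as in Proposition~\ref{prop:upper}. Propositions~\ref{prop:upper} and~\ref{prop:lower} show that
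\[
(1-\eta)V_M\le B^*\eps^2/z^2\le(1+O(\eta))V_M
\]
whenever $\eps/\rho$ is small enough in terms of $\eta$. It remains to compare $V_M$ with $V$. Hold $\rho,\Delta,\delta$ and an arbitrary direction $(\mu,h)$ fixed, and let $\eps\to0$. Since $h$ is bounded, Proposition~\ref{prop:lower} gives $\liminf B^*\eps^2/z^2\ge1/I(\mu,h)$. Hence $V_M\le V\le(1+O(\eta))V_M$ for all $\rho$ and $\Delta$. As $\eta$ was arbitrary, the theorem follows.
\end{proof}

\subsection{Bounding the Information Rate for Two Known Biases}\label{sec:first}

For $q>0$, put
\[
\lambda=\frac pq,\qquad s=1-\frac1\lambda=\frac dp,\qquad\kappa=sd=\frac{d^2}p,\qquad L_n=\lambda^{S_n}.
\]
Here $L_n$ is the likelihood ratio of bias $p$ against bias $q$. The convex function $\lambda^S$ meets the line $1+sS$ at $S=-1$ and $S=0$, so it lies on or above that line at every integer. Applying this at $S$ and $-S$,
\begin{equation}\label{eq:chord}
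1-\lambda^{-S}\le sS\le\lambda^S-1\qquad(S\in\mathbb Z).
\end{equation}

\begin{lemma}\label{lem:first}
Let $\mu^*$ put mass $\rho$ on $p$ and $1-\rho$ on $q$, and let $h^*=\frac{\chi-\rho}{\rho(1-\rho)}$. Then $(\mu^*,h^*)$ is a direction with $|h^*|\le1/\rho$, and $I(\mu^*,h^*)\le\frac{d^2}{p\rho(1-\rho)}$.
\end{lemma}

\begin{proof}
Only the last claim needs proof. If $q=0$, it follows from $\E H_\tau^2\le\E(h^*)^2$. So let $q>0$, and evaluate $S$ and $L$ at a bounded stopping time $\tau$. Bayes' rule gives $\E_{\mu^*}H_\tau^2=\E_q\frac{(L-1)^2}{1-\rho+\rho L}$. Consider the affine function
\[
\Psi(u)=(1-\rho)(L-1-u)+\rho(Lu-L+1).
\]
Its values at $u=L-1$ and $u=1-1/L$ are $\rho(L-1)^2$ and $(1-\rho)(L-1)^2/L$. Both are at least $\frac{\rho(1-\rho)(L-1)^2}{1-\rho+\rho L}$. By~\eqref{eq:chord}, so is $\Psi(sS)$. Finally, optional stopping gives $\E_qL=1$, $\E_qS=-d\,\E_q\tau$ and $\E_q[LS]=d\,\E_p\tau$. Hence $\E_q\Psi(sS)=\kappa\,\E_{\mu^*}\tau$.
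\end{proof}

\subsection{The Cost of Unknown Biases}\label{sec:second}

We now raise the fraction of positive coins while lowering their bias. For a parameter $\theta>0$, define at time $n$ (dropping subscripts)
\[
y=\frac{s\theta}2(dn-S),\qquad G=L-1+Ly,\qquad R=L-1-sS.
\]
Then $G$ is the derivative of the likelihood, relative to bias $q$, along such a perturbation. By~\eqref{eq:chord}, $R\ge0$. The next lemma bounds the resulting information by a potential whose expectation can be computed for every stopping rule. Its proof is in Appendix~\ref{app:pointwise}.

\begin{lemma}\label{lem:pointwise}
There is an absolute $\rho_1>0$ such that, if $q>0$, $\rho\le\rho_1$ and $0<\theta\le\frac1{30\ell}$, then for all integers $|S|\le n$,
\[
\frac{\rho G^2}{1+\rho L}\le\Pi+8\rho R+4\rho s^2n+s^2\theta^2(S+dn)^2,\qquad\text{where }\Pi=R+2(L-\lambda^{-1})y+Ly^2.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:V}]
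The upper bound is~\eqref{eq:Vupper}. The lower bound follows from~\eqref{eq:Vlower} if $\rho$ exceeds an absolute constant, or if $q\le900\rho\ell^2$, since then $\sqrt{q\rho}=O(\rho\ell)$. Otherwise let
\[
\zeta=\frac{2\sqrt{q\rho}}p<1,\qquad\theta=(1-\zeta)\sqrt{\frac\rho q}\le\frac1{30\ell}.
\]
At any randomized bounded stopping time $N$, Wald's identities give
\begin{gather*}
\E_qR=\kappa\E_qN,\qquad\E_qy=\theta\kappa\E_qN,\qquad\E_q[Ly]=0,\\
\E_q[Ly^2]=\theta^2q\kappa\,\E_pN,\qquad\E_q(S+dN)^2=4pq\,\E_qN.
\end{gather*}
We have $2\theta/\lambda=\zeta-\zeta^2=\zeta-O(\rho)$, as well as $\theta^2q\le\rho(1-\zeta)$ and $s^2=\kappa/p$. So the three error terms in Lemma~\ref{lem:pointwise} have expectation $O(\rho\kappa)\E_qN$, and
\begin{equation}\label{eq:second}
\E_q\frac{G^2}{1+\rho L}\le\frac\kappa\rho\big(1-\zeta+O(\rho)\big)\big(\E_qN+\rho\,\E_pN\big)\le\frac\kappa\rho\big(1-\zeta+O(\rho)\big)\E_{\mu^*}N.
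\end{equation}

Apply this to the routine of Lemma~\ref{lem:smooth} with $r=\rho$. Its mean $\E_xY$ is a polynomial in $x$ that equals $1-\rho-b(x)$ on the nondegenerate interval $[p,1]$. Its derivative at $p$ is $\E_p[Y(S-dN)]/(2pq)$, which must therefore equal $-b'(p)$. Consequently
\[
\E_q[YG]=\E_pY-\E_qY+\E_p[Yy]=1-b(p)+b(q)+s\theta pq\,b'(p),
\]
which tends to $1$ as $M\to\infty$ with $\rho,\Delta,\eta$ fixed. On the other hand, the AM--GM inequality gives $\E_{\mu^*}Y^2\cdot\E_{\mu^*}N\le(1+6\eta)^2V$. By Cauchy--Schwarz and~\eqref{eq:second},
\[
(\E_q[YG])^2\le\E_q[Y^2(1+\rho L)]\cdot\E_q\frac{G^2}{1+\rho L}\le\frac{(1+6\eta)^2V}{1-\rho}\cdot\frac\kappa\rho\big(1-\zeta+O(\rho)\big).
\]
Let $M\to\infty$ and then $\eta\to0$. We obtain $V\ge\frac\rho\kappa(1+\zeta-O(\rho))=\frac\rho{d^2}(p+2\sqrt{q\rho}-O(\rho))$.
\end{proof}

\section{Algorithm for Known Biases}\label{sec:known}

When the biases are known, survivors need only be counted. The upper barrier can then be much lower.

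\begin{proof}[Proof of Theorem~\ref{thm:known}]
The lower bound is Proposition~\ref{prop:lower} applied to the direction of Lemma~\ref{lem:first}, since it involves only populations on $\{q,p\}$. For the upper bound we may assume $q>0$, as otherwise Theorems~\ref{thm:main} and~\ref{thm:V} apply.

Run the walk of Algorithm~\ref{alg:walk} with $k=\lceil20\ell/d\rceil$. Let $Z$ indicate that it ends at $k$, and let $\alpha_x=\E_xZ$. Then $\alpha_q=\lambda^{-k}\alpha_p\le\rho^2\alpha_p$. The events ``the walk reaches $k$ before $-1$'' and ``$T\le n$'' are increasing in the flips, and increasing events of independent bits are nonnegatively correlated~\cite{Harris}. Hence $\alpha_p\ge s(1-\rho^5)$.

Return $Y=Z/(\alpha_p-\alpha_q)$. On $\{q,p\}$ we have $\E_xY=\chi(x)-r$ for a known constant $r$. Also $\E_\mu Y^2\le c_1:=\frac{p\rho}d(1+O(\rho))$, and Lemma~\ref{lem:walk} gives $\E_\mu N\le c_2:=\frac1d(1+O(\rho\ell))$. Thin the routine by $1/c_2$. It then satisfies~\eqref{eq:tradeoff} with $v=c_1c_2=\frac\rho{d^2}(p+O(\rho\ell))$, and it has $|Y|=O(v/\rho)$ and $N=O(v/\rho^2)$. The algorithm of Lemma~\ref{lem:budget}, with its bias-correction step omitted, gives the result.
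\end{proof}

\appendix

\section{Non-Adaptive Upper Bound}\label{app:nonadaptive}

Let $\eps\le\rho$, and put $a=4\ell$, $n=\lceil2a/d^2\rceil$ and $Z=\Maj_n$. By~\eqref{eq:maj}, $\E_\mu Z\le2\rho$. So, by Bernstein's inequality, $O(\frac\rho{\eps^2}\log\frac1\delta)$ coins suffice to estimate $\E_\mu Z$ to within $\eps/2$ with probability $1-\delta/2$. By Lemma~\ref{lem:examples}(a), the bias of $Z$ is $(n,\sqrt{2\rho})$-correctable. Lemma~\ref{lem:correct} estimates its mean to the same accuracy and confidence with $O(\frac{n\rho}{\eps^2}\log\frac1\delta)$ flips. Both parts are non-adaptive, and together they use $O(\frac\rho{\eps^2\Delta^2}\log\frac1\rho\log\frac1\delta)$ flips.

\section{Proof of Lemma~\ref{lem:pointwise}}\label{app:pointwise}

Take $\rho_1\le1/e$, so that $\ell\ge1$ and $\theta\le\frac1{30}$.

\medskip\noindent{\bf The region $S\le-1$.}
Put $k=-S$, $\omega=1-\lambda^{-(k-1)}$ and $W=S+dn$. Then $0\le\omega\le sk$, $L-\lambda^{-1}=-\omega/\lambda$, and $y=\frac{s\theta}2(W+2k)>0$. Since $1-\lambda^{-i}$ is concave in $i$,
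\[
R=s\sum_{i=0}^{k-1}(1-\lambda^{-i})\ge\frac{sk\omega}2\ge\frac{\omega^2}2.
\]
Therefore
\[
\Pi-Ly^2\ge\frac{sk\omega}2-2\omega y\ge s\omega\Big(\frac k4-\theta|W|\Big)\ge-s^2k\Big(\theta|W|-\frac k4\Big)^+\ge-s^2\theta^2W^2.
\]
Next, $0\le1-L=s+\omega/\lambda\le s+\omega$, so $(1-L)^2\le2s^2+4R$. Since $n\ge1$ and $2\rho L\le1$,
\[
\rho G^2\le2\rho(1-L)^2+2\rho L^2y^2\le4\rho s^2n+8\rho R+Ly^2.
\]
The last two displays give the claim.

\medskip\noindent{\bf The region $S\ge0$.}
Put $u=sS$, $f=1-1/L$ and $J=L/(1+\rho L)$. Then $G=L(f+y)$, and expanding gives the identity
\[
\Xi:=\Pi-\frac{\rho G^2}{1+\rho L}=J(f+y)^2+2sy-(u-f).
\]
It suffices to show $\Xi\ge-\rho R$. If $S=0$, then $u=f=0$ and $y\ge0$, so $\Xi\ge0$. For $S\ge1$ we use
\[
y\ge-\theta u/2,\qquad s\le f,\qquad L=(1-s)^{-S}\ge e^u.
\]

Suppose $u\ge2\ell$. Then $\Xi\ge-2u$, while $\rho R\ge e^{-u/2}(e^u-1-u)\ge2u$ if $\rho_1$ is small enough.

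Suppose $u<2\ell$, and let $f_0=1-e^{-u}$. Then $f\ge f_0\ge\frac u{1+u}$, so $\theta u\le\theta(1+2\ell)f\le f/10$. It follows that $(f+y)^2\ge0.9f^2$ and $2sy\ge-0.1f^2$. From $u=\sum_{i\ge1}f_0^i/i$ we get
\[
u-f\le u-f_0=\sum_{i\ge2}\frac{f_0^i}i\le\Big(\frac12+u\Big)f^2.
\]
Thus $\Xi\ge f^2(0.9J-0.6-u)$. This is nonnegative for small $\rho_1$, because
\[
\frac{0.6+u}J\le(0.6+u)(e^{-u}+\rho)\le e^{-0.4}+\rho(0.6+2\ell)\le0.9.
\]
This completes the proof. \qed

\section{Remaining Proofs}\label{app:rest}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
It suffices to achieve error $(1+\eta)\eps$, since we may rescale $\eps$. Below, $o(\cdot)$ refers to $\eps/\rho\to0$ with $\eta$ and $A$ fixed. Note that $vz^2/\eps^2\to\infty$. The algorithm is as follows, with a fresh coin for every run.
\begin{enumerate}\setlength{\itemsep}{0em}
\item Run the routine $n_0=\lceil\eta vz^2/\eps^2\rceil$ times, and let $\hat c$ be the average number of flips.
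\item Put $\sigma^2=(2+22\eta-\hat c)v$. Run the routine $n_1=\lceil(1+\eta)\sigma^2z^2/\eps^2\rceil$ times, and let $\bar Y$ be the average output.
\item Use Lemma~\ref{lem:correct} to compute $\hat b$ within $\eta\eps$ of $\E_\mu b$, with failure probability $\eta\delta/20$.
\item Return $r+\bar Y+\hat b$.
\end{enumerate}
The algorithm gives up if $\sigma^2\le0$ or if it would exceed its budget.

\emph{Cost.} Let $c=\E_\mu N$, which is at most $4$ by~\eqref{eq:tradeoff}. By Bernstein's inequality, an average of at least $n_0$ copies of $N$ is within $\eta$ of $c$, except with probability
\[
2\exp\Big(-\Omega\Big(\frac{\eta^3z^2\rho^2}{A\eps^2}\Big)\Big)=o(\delta).
\]
Condition on $|\hat c-c|\le\eta$. Then~\eqref{eq:tradeoff} gives
\[
\E_\mu Y^2+\eta v\le\sigma^2\le(2+23\eta-c)v.
\]
In particular $n_1\ge n_0$. Since $(c+\eta)(2+23\eta-c)\le(1+12\eta)^2$, Steps 1 and 2 cost at most $(1+O(\eta))vz^2/\eps^2$, except with probability $o(\delta)$. Since $\log\frac{20}{\eta\delta}=O(z^2/\eta)$, Step 3 costs
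\[
O\Big(\Big(m+\frac{m\beta^2}{\eta^2\eps^2}\Big)\frac{z^2}\eta\Big)=(o(1)+O(\eta))\frac{vz^2}{\eps^2}.
\]

\emph{Accuracy.} Let $\pi=\Pr(|\bar Y-\E_\mu Y|>\eps)$. We have $\eps\sup|Y|=o(\sigma^2)$, so Bernstein's inequality gives $\pi\le2\exp(-(1+\frac\eta2)z^2/2)$. By~\eqref{eq:gauss}, this is at most $\delta/2$ once $z$ exceeds some $z_0(\eta)$.

For $z\le z_0(\eta)$, the value $\delta$ is bounded below in terms of $\eta$. If $\Var_\mu Y\le v\eps/\rho$, then Chebyshev's inequality gives $\pi=o(1)$. Otherwise the error term in the Berry--Esseen theorem is
\[
O\Big(\frac{Av/\rho}{\sqrt{n_1\Var_\mu Y}}\Big)=O\Big(A\sqrt{\frac\eps{\eta\rho}}\Big)=o(1).
\]
So $\pi\le2\Phi(-z\sqrt{1+\eta})+o(1)\le(1-\frac\eta5+o(1))\delta$, by~\eqref{eq:gauss}.

In every case the total failure probability is at most $(1-\frac\eta5+\frac\eta{20}+o(1))\delta\le(1-\frac\eta{20})\delta$. Since $\rho(\mu)=r+\E_\mu Y+\E_\mu b$, the lemma follows.
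\end{proof}

\begin{corollary}\label{cor:unknown}
For every $\eta\in(0,\frac1{10}]$ there are a constant $C_\eta$ and an algorithm, given only $\Delta$, $\delta$ and a budget $B$, with the following guarantee. If $0<\rho(\mu)\le\frac12$ and $B\ge C_\eta z^2/(\rho(\mu)\Delta^2)$, then with probability at least $1-\delta$ its error is at most
\[
(1+O(\eta))\,z\sqrt{V(\rho(\mu),\Delta)/B}.
\]
\end{corollary}

\begin{proof}
Theorem~2 of~\cite{LV} gives an algorithm that, on a budget $B'$ and with no knowledge of $\rho(\mu)$, has error $O\big(\sqrt{\rho(\mu)\log(1/\delta')/(\Delta^2B')}\big)$ with probability $1-\delta'$. Run it with $B'=\lfloor\eta B\rfloor$ and $\delta'=\eta\delta$. For large $C_\eta$, a successful run returns $\hat\rho\in(1\pm\eta)\rho(\mu)$. Then $\rho=\min(\frac12,\frac{\hat\rho}{1-\eta})$ satisfies $\rho(\mu)\le\rho\le(1+3\eta)\rho(\mu)$.

Run Algorithm~\ref{alg:main} with this $\rho$, failure probability $(1-\eta)\delta$, and $\eps=(1+C\eta)z\sqrt{V(\rho,\Delta)/B}$ for a large absolute constant $C$. Since $V=O(\rho/d^2)$, the ratio $\eps/\rho$ is as small as we wish for large $C_\eta$. By~\eqref{eq:gauss}, the change in $\delta$ increases $z$ by a factor $1+O(\eta)$. So the remaining budget suffices, by Proposition~\ref{prop:upper}.

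Finally, $V(c\rho,\Delta)\ge c^2V(\rho,\Delta)$ for $c\in(0,1]$. To see this, take any direction, scale the positive part of its population by $c$, scale up the negative part to keep total mass one, and apply Lemma~\ref{lem:stable}. Hence $V(\rho,\Delta)\le(1+3\eta)^2V(\rho(\mu),\Delta)$.
\end{proof}

\end{document}
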